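# A SHARP CONVERGENCE RATE AND A WATERBED EFFECT FOR REAL-TIME ITERATIONS IN TRACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton real-time iteration scheme is known to approach the optimal feedback control geometrically after an initial disturbance. We determine how far this can be improved for least squares tracking problems on shrinking horizons. We assume a feasible reference with zero residual, bounded second derivatives, no inequality constraints, and one small initial disturbance. If the sensitivities at the reference decay at the rate $\rho$, the control error at time $k$ is at most $\rho^{k^2/2}$, and a quadratic example attains this up to a factor $e^{O(k)}$. We then consider all schemes that make one round of subexponentially many model evaluations per sample. On long horizons $N$, errors $\rho^{N^2(\alpha(k/N)-o(1))}$, with $\alpha$ continuous, nondecreasing, and zero at the origin, can be guaranteed if and only if $\int_0^t d\alpha(s)/s\le t$ for all $t$. The real-time iterations give equality throughout, so on this scale any gain over them must be paid for at an earlier time. The lower bound holds with two states for randomized schemes that use derivatives of any order. For deterministic first order schemes it also holds with quadratic residuals in growing dimension.

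**Key words.** real-time iteration, Gauss–Newton method, optimal feedback control, shrinking horizon, superlinear convergence, lower complexity bounds

**AMS subject classifications.** 49M15, 49N35, 65Y20, 90C55, 90C60, 93C55

## 1. Introduction.

In nonlinear model predictive control, an optimal control problem has to be solved at every sampling instant, often in less time than an iterative method needs to converge. The real-time iteration scheme of Diehl, Bock, and Schlöder [4] performs a single Newton-type step per sample. Their Theorem 4.1 shows that on shrinking horizons the iterates contract, with factors that tend to a constant $\kappa<1$ measuring the error in the Hessian. For the Gauss–Newton Hessian, which they use to steer a kite onto a reference orbit, this gives a geometric rate. We ask what the true rate is for such tracking problems, and whether another scheme could do better in the same time.

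Later work treats moving horizons and the coupled stability of plant and optimizer (Diehl et al. [5], Zanelli, Tran-Dinh, and Diehl [17]), advanced-step variants (Frey, Nurkanović, and Diehl [7]), and the closed-loop cost of linearly convergent solvers (Karapetyan et al. [8]). To our knowledge, the available estimates for inexact Hessians all have a fixed contraction factor. The superconvergence result of Na and Anitescu [11] concerns exact Newton steps on receding horizons. Anderson acceleration of linearly convergent SQP-type methods is studied by Frey et al. [6].

Our upper bound rests on the classical fact that the Gauss–Newton contraction factor is proportional to the residual [3]. Smallness of the residual near a steady state is also used by Zanelli, Quirynen, and Diehl [16]. On a shrinking horizon the process itself removes the residual, and the iteration becomes superlinear.

The main part of the paper is a matching lower bound. Lower bounds are known for tracking time-varying convex problems (Madden, Becker, and Dall'Anese [9]) and for Gauss–Newton-type methods on a fixed system of equations (Yudin and Gasnikov [15]). Feedback control differs from both because a scheme creates its own future problems. It can fix some controls early, predict the resulting state, and work ahead on an easier problem. We show that this can almost double the number of correct digits at a chosen time, and we determine its exact price to leading order.

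Our hard problems use the resisting oracle of Nemirovsky and Yudin [13], chains that reveal one link per round (Nemirovski [12], Carmon et al. [1]), and nested intervals as in the complexity theory of fixed points (Sikorski and Woźniakowski [14]). The new ingredient is to pass the chain through the applied controls, so that being accurate early creates work later.

### 1.1. Real-time tracking on shrinking horizons.

Consider the system $x_{k+1}=f_k(x_k,u_k)$, $k=0,\dots,N-1$, with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. Let $P_k(x)$ be the problem

$$\min_{s,q}\ \frac12\sum_{i=k}^{N-1}|l_i(s_i,q_i)|^2+\frac12|l_N(s_N)|^2 \tag{1.1a}$$

subject to

$$x-s_k=0,\qquad f_i(s_i,q_i)-s_{i+1}=0,\quad i=k,\dots,N-1. \tag{1.1b}$$

Here $|\cdot|$ is the Euclidean norm or the induced operator norm. The variables are deviations from a feasible reference trajectory with zero residual, so all $f_i$ and $l_i$ vanish at the origin.

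For small $x$, the first control of the local solution of $P_k(x)$ is the optimal feedback $\mu_k(x)$; see Lemma 2.2. As in [4, Theorem 4.1], the system starts at a disturbed state, $|x_0|\le\varepsilon$, and then follows the model. We study the *control errors*

$$E_k:=|u_k-\mu_k(x_k)|.$$

If $x_k$ leaves the domain of $\mu_k$, we set $E_k=\infty$. The lower bounds do not exploit this convention.

### 1.2. Overview.

The remaining sections proceed as follows.

- Section 2 states the assumptions and estimates one Gauss–Newton step.
- Section 3 defines the competing schemes and a variant of the real-time iterations that freezes controls ahead of time.
- Section 4 proves $E_k\le(C\varepsilon)^{k+2}\rho^{k(k+1)/2}$ for the real-time iterations, and a corresponding bound for the variant.
- Section 5 proves the lower bound and characterizes the attainable accuracy profiles. Theorem 5.2 is the main result.
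- Section 6 gives a fixed time-invariant example on which the rate of section 4 is attained at every $k$.

## 2. The Gauss–Newton method near the reference.

With multipliers $\lambda_k,\dots,\lambda_N$ for (1.1b), write $y=(y_k,\dots,y_N)$, where $y_i=(\lambda_i,s_i,q_i)$ and $y_N=(\lambda_N,s_N)$. Let $F^k(y;x)$ be the gradient of the Lagrangian of $P_k(x)$. The initial value enters it additively, and only in the first block.

Let $J^k(y)$ be the Karush–Kuhn–Tucker matrix $\nabla F^k(y)$ with each stage Hessian replaced by $Dl_i^TDl_i$. The constrained Gauss–Newton step is

$$\hat y=y-J^k(y)^{-1}F^k(y;x). \tag{2.1}$$

### 2.1. Structure of the Karush–Kuhn–Tucker matrix.

Both $J^k$ and $\nabla F^k$ are block tridiagonal. At $y=0$ they coincide, and we call this matrix $\bar J^k$. For $M\ge1$ and $0<\rho<1$, let $\mathcal C(M,\rho)$ be the class of problems, of any horizon and dimension, with the following properties.

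**(A1)** The functions $f_i$ and $l_i$ are twice continuously differentiable and vanish at the origin. Their first and second derivatives are bounded by $M$ on the unit ball.

**(A2)** For $k=0,\dots,N$, the matrix $\bar J^k$ is invertible, and block $(i,j)$ of its inverse has norm at most $M\rho^{|i-j|}$.

Assumption (A2) is the usual exponential decay of sensitivities [10]. It holds for some $M$ and $\rho$ whenever the matrices $\bar J^k$ and their inverses are uniformly bounded [2].

Below, $C\ge1$ and $\varepsilon_0>0$ denote constants that depend only on $M$ and $\rho$. The value of $C$ may change from line to line.

All our examples are covered by the following lemma.

LEMMA 2.1. *Let $s=(\zeta,\xi)\in\mathbb R\times\mathbb R^{n_u}$ and $f_i=(\rho\zeta,\ a_i\xi+a_i'q)$, with scalars $a_i\in[0,\rho]$ and $a_i'\in[0,1]$. Let $l_N=0$, and let the other $l_i$ have the linearization $(\zeta,q)$ at the origin. Then (A2) holds with an $M$ that depends only on $\rho$.*

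*Proof.* The linear system can be solved by substitution. Take a unit right-hand side supported in block $j$.

A forward recursion gives $\zeta_i=0$ for $i<j$ and $\zeta_i=O(\rho^{i-j})$ otherwise. A backward recursion then bounds the multiplier of $\zeta_i$ by $O(\sum_{t\ge\max(i,j)}\rho^{2t-i-j})$.

The multiplier of $\xi_i$, and with it $q_i$, is found backward. Both vanish for $i>j$ and are $O(\rho^{j-i})$ otherwise. Finally, $\xi_i=O(\sum_{t\le\min(i,j)}\rho^{i+j-2t})$. Both sums are $O(\rho^{|i-j|})$. ∎

### 2.2. Local convergence.

We use the norms

$$\|y\|_k:=\max_{i\ge k}\rho^{k-i}|y_i|.$$

If $\Pi$ deletes the first block, then $\|\Pi y\|_{k+1}\le\rho\|y\|_k$.

LEMMA 2.2. *There is an $R>0$, depending only on $M$ and $\rho$, such that the following holds on $\mathcal C(M,\rho)$. For $|x|\le R$, the equation $F^k(y;x)=0$ has exactly one solution $y_*^k(x)$ with $\|y\|_k\le2MR$. It yields a strict local minimizer of $P_k(x)$, and*

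$$\eta:=\|y_*^k(x)\|_k\le2M|x|.$$

*Let $d:=\|y-y_*^k(x)\|_k$, and suppose that $\eta+d\le R/M$. Then the step (2.1), taken with an initial value $x'$, satisfies*

$$\|\hat y-y_*^k(x)\|_k\le C(\eta+d)d+C|x'-x|. \tag{2.2}$$

*If $q_k$ is the first control in $y$ and $x^+=f_k(x,q_k)$, then*

$$\|\Pi y-y_*^{k+1}(x^+)\|_{k+1}\le Cd,\qquad \|y_*^{k+1}(x^+)\|_{k+1}\le\rho\eta+Cd. \tag{2.3}$$

*Proof.* Let $\|y\|_k\le1$, and let $H$ be either $J^k(y)$ or $\nabla F^k(y)$. By (A1), the blocks in row $j$ of $H-\bar J^k$ are bounded by $C\max_{|i-j|\le1}|y_i|$. Here we use that the second derivatives of $l_j$ and $f_j$ appear multiplied by $l_j$ and $\lambda_{j+1}$. Block $j$ of $(H-\bar J^k)v$ is therefore at most $C\rho^{2(j-k)}\|y\|_k\|v\|_k$. Since $\sum_{j\ge k}\rho^{|i-j|}\rho^{2(j-k)}\le\rho^{i-k}/(1-\rho)$, assumption (A2) gives

$$\|(\bar J^k)^{-1}(H-\bar J^k)\|_k\le C\|y\|_k. \tag{2.4}$$

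Choose $R\le1/(2M)$ so that the right-hand side is at most $1/2$ for $\|y\|_k\le2MR$.

*Existence.* On this ball, $y\mapsto y-(\bar J^k)^{-1}F^k(y;x)$ is a contraction with factor $1/2$, and its value at $0$ has norm at most $M|x|$. It has a unique fixed point, which is $2M$-Lipschitz in $x$ and vanishes at $x=0$.

The reduced Hessian at the origin is positive semidefinite and nonsingular, hence positive definite. By (2.4), $\nabla F^k$ is nonsingular on the ball, so its inertia is constant. The constraints have full rank, and thus the reduced Hessian at $y_*=y_*^k(x)$ is positive definite as well.

*The step.* For $x'=x$ we have

$$\hat y-y_*=J^k(y)^{-1}\int_0^1\bigl[J^k(y)-\nabla F^k(y_*+t(y-y_*))\bigr](y-y_*)\,dt.$$

Apply (2.4) and its consequence $\|J^k(y)^{-1}\bar J^k\|_k\le2$. Replacing $x$ by $x'$ changes $\hat y$ by at most $2M|x'-x|$. This proves (2.2).

*The transition.* Let $x^*$ be the second state in $y_*$. Then $|x^*|\le\rho\eta$ and $|x^+-x^*|\le Md$, so $|x^+|\le R$. By uniqueness, $\Pi y_*=y_*^{k+1}(x^*)$. Hence $\|y_*^{k+1}(x^+)-\Pi y_*\|_{k+1}\le2M^2d$, and (2.3) follows. ∎

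## 3. Real-time schemes.

We keep the timing assumption of [4], under which one sample leaves time for one evaluation of the model along the horizon.

A *real-time scheme* knows $N$, $M$, $\rho$, $\varepsilon$, and the dimensions. Before delivering each control $u_k$, it performs one *round*. In a round it names at most $K$ triples $(i,s,q)$ and then receives the values and derivatives of $f_i$ and $l_i$ at these points. The points and the control may depend in any way on the answers already received and on $x_0,\dots,x_k$. Memory and arithmetic are unlimited, and the scheme may be randomized.

A scheme is of *first order* if it receives only values and Jacobians. This includes quasi-Newton updates and Anderson acceleration. The real-time iterations are a deterministic first order scheme with $K=N+1$.

### 3.1. Real-time iterations with frozen controls.

A *schedule* is a nondecreasing sequence of integers $\phi(0),\dots,\phi(N-1)$ with $k\le\phi(k)\le N$. Starting from the reference, $y=0$, perform the following steps for $k=0,\dots,N-1$.

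1. **Preparation.** Freeze all controls $q_i$ with $i<\phi(k)$ at their present values. Evaluate the functions and Jacobians of the remaining stages at the current iterate.
2. **Feedback response.** Set $\hat s_k=x_k$ and
$$\hat s_{i+1}=f_i(s_i,q_i)+D_sf_i(s_i,q_i)(\hat s_i-s_i),\qquad k\le i<\phi(k).$$
Replace these $s_i$ by $\hat s_i$. Apply one step (2.1) for $P_{\phi(k)}(\hat s_{\phi(k)})$ to the blocks $i\ge\phi(k)$. Deliver $u_k=q_k$.
3. **Transition.** Freeze $q_k$ if it is not yet frozen, and delete block $k$.

For $\phi(k)=k$ this is the Gauss–Newton real-time iteration scheme of [4], initialized at the reference as in section 6.5 of that paper. Other schedules run open loop on the frozen stages. We use them only to show which accuracies are attainable.

## 4. Superlinear contractivity of the real-time iterations.

THEOREM 4.1 (superlinear contraction). *Consider a problem in $\mathcal C(M,\rho)$ with $|x_0|\le\varepsilon\le\varepsilon_0$, and let $\phi(k)=k$. Let $d_k$ be the distance, in the norm $\|\cdot\|_k$, from the iterate before step $k$ to $y_*^k(x_k)$. Then the iterates are well defined and, uniformly in $N$,*

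$$d_{k+1}\le C\varepsilon\rho^k d_k,\qquad E_k\le(C\varepsilon)^{k+2}\rho^{k(k+1)/2}. \tag{4.1}$$

*Proof.* Let $\hat d_k$ be the corresponding distance after the step, and let $\eta_k=\|y_*^k(x_k)\|_k$. We have $d_0=\eta_0\le2M\varepsilon$. As long as these quantities are small, Lemma 2.2 gives, with one fixed $C$,

$$\hat d_k\le C(\eta_k+d_k)d_k,\qquad d_{k+1}\le C\hat d_k,\qquad \eta_{k+1}\le\rho\eta_k+C\hat d_k.$$

We claim that

$$d_k\le(\rho/2)^k\eta_0,\qquad \eta_k\le(2-2^{-k})\rho^k\eta_0. \tag{4.2}$$

This is true for $k=0$. If it holds at $k$, then $\eta_k+d_k\le6M\varepsilon\rho^k$, so the lemma applies and

$$C\hat d_k\le6C^2M\varepsilon\rho^kd_k. \tag{4.3}$$

For small $\varepsilon_0$ the right-hand side is at most $(\rho/2)d_k$, which proves (4.2) at $k+1$.

The first estimate in (4.1) follows from (4.3). Multiplying the factors and using $E_k\le\hat d_k$ gives the second. ∎

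*Remark.* The proof uses $J^k(y)$ only through (2.4). The same rate therefore holds if the constant matrix $\bar J^k$ replaces $J^k(y)$ in (2.1).

By (4.1), a step whose first free control has index $k$ gains about $k$ digits in base $1/\rho$. Freezing controls raises this index.

THEOREM 4.2 (frozen controls). *Let $0<\delta<1$, and let $N\ge N_0(\delta,M,\rho)$. Let $\phi$ be a schedule with $\phi(k)=k$ for $k\le\delta N$. Then, for every problem in $\mathcal C(M,\rho)$ and $|x_0|\le\varepsilon_0$,*

$$E_j\le C^N\rho^{S_j},\qquad S_j:=\sum_{k:\ \phi(k)\le j}\phi(k). \tag{4.4}$$

*Proof.* Up to time $k_0=\lfloor\delta N\rfloor$, Theorem 4.1 applies, and we may assume that $C\varepsilon_0\le1$ there.

At any later point let $p$ be the first index whose control is not frozen. The true states up to $x_p$ are already determined. Put $\eta=\|y_*^p(x_p)\|_p$. Let $D$ be the maximum of $\|y-y_*^p(x_p)\|_p$ and of the errors $|s_i-x_i|$ on the remaining frozen stages. The algorithm consists of two kinds of operations.

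*Freezing one control.* When $q_p$ is frozen, we have $E_p\le D$. By (2.3), $D$ is multiplied by at most $C$, and $\eta$ becomes at most $\rho\eta+CD$. This happens at most $N$ times.

*Taking one step.* On frozen stages, Taylor's formula gives

$$|\hat s_{i+1}-x_{i+1}|\le M|\hat s_i-x_i|+MD^2.$$

Thus $|\hat s_i-x_i|\le C^ND^2$ up to $i=p$. By (2.2), the step multiplies $D$ by at most $C\eta+C^ND$.

*Induction.* After step $k_0$, the proof of Theorem 4.1 gives $D\le\rho^{k_0(k_0+1)/2}$ and $\eta\le4M\varepsilon_0\rho^{k_0}$. We claim that from then on

$$D\le\omega_N:=C^N\rho^{k_0(k_0+1)/2},\qquad \eta\le5M\varepsilon_0\rho^p.$$

Note that $\omega_N$ tends to zero faster than any exponential in $N$. While the two bounds hold, all arguments stay in the neighborhoods required above. Each step then multiplies $D$ by at most

$$5CM\varepsilon_0\rho^p+C^N\omega_N\le\rho^p$$

if $\varepsilon_0$ is small and $N$ is large. Hence only freezing can increase $D$, by a total factor of at most $C^N$. It increases $\rho^{-p}\eta$ by at most $NC\rho^{-N}\omega_N\le M\varepsilon_0$ in total. This proves the claim.

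The steps taken before $q_j$ is frozen are those with $\phi(k)\le j$. Each contributes the factor $\rho^{\phi(k)}$, which gives (4.4). ∎

## 5. Comparison with arbitrary real-time schemes.

### 5.1. A lower bound.

Theorem 4.2 buys about $n_1k_1+\dots+n_ik_i$ digits at time $k_i$ by taking $n_1$ steps at index $k_1$, then $n_2$ steps at index $k_2$, and so on. We now show that no scheme can guarantee these accuracies, up to a lower order correction, when the steps do not fit into the available time.

THEOREM 5.1 (lower bound). *Let $M\ge M_0(\rho)$ and $0<\varepsilon\le\varepsilon_0$. Let $0\le k_1<\dots<k_m<N$, and let $n_1,\dots,n_m$ be positive integers whose sum $n$ is at least $k_m+2$. Put*

$$\tau_i:=\Bigl(\frac{\varepsilon}{32KNn}\Bigr)^{n+1}\rho^{\,k_i+n_1k_1+\dots+n_ik_i}.$$

(a) *For every real-time scheme, even a randomized one that receives derivatives of all orders, there are a $C^\infty$ problem in $\mathcal C(M,\rho)$ with $n_x=2$, $n_u=1$ and an initial state $|x_0|\le\varepsilon$ such that, with probability at least $1/2$, we have $E_{k_i}>\tau_i$ for some $i$.*

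(b) *For every deterministic first order scheme, the same conclusion holds for a problem in $\mathcal C(M,\rho)$ with linear dynamics, quadratic residuals, and $n_u=n_x-1=2KN+n+2$.*

*Proof.* We describe a common frame and then treat the two cases.

*The frame.* Call the stages $k_1,\dots,k_m$ *active*. With $s=(\zeta,\xi)$, set

$$f_k=\begin{cases}(\rho\zeta,\rho q),&k\text{ active},\\(\rho\zeta,\rho\xi),&\text{otherwise},\end{cases}\qquad l_k=\bigl(\zeta+g_k(\xi,q),\ q\bigr),\qquad l_N=0.$$

The functions $g_k$ are zero on the other stages. On active stages they will vanish at the origin together with their gradients, so Lemma 2.1 gives (A2).

We start with $\zeta_0=|\xi_0|=\varepsilon/2$. Then $\zeta_k=\varepsilon\rho^k/2$ whatever the scheme does, and

$$\xi_{k_1}=\rho^{k_1}\xi_0,\qquad \xi_{k_{i+1}}=\rho^{k_{i+1}-k_i}u_{k_i}. \tag{5.1}$$

The measured states thus tell the scheme nothing new about the $g_k$.

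We build the $g_k$ from *links* $\Gamma_1,\dots,\Gamma_n$. The first $n_1$ links belong to stage $k_1$, the next $n_2$ to stage $k_2$, and so on. Write $k(\nu)$ for the stage of link $\nu$. Number the rounds $1,2,\dots$. The control $u_{k_m}$ is due after round $k_m+1\le n-1$.

*Construction for* (a). Take $\xi_0=\varepsilon/2$ and $B=4KNn$, and choose digits $b_1,\dots,b_n\in\{1,\dots,B\}$. Define widths $r_\nu$, spacings $h_\nu$, and centers $c_\nu$ by $c_1=\zeta_{k_1}$, $r_1=\zeta_{k_1}/4$, and

$$h_\nu=\frac{\zeta_{k(\nu)}r_\nu}{B},\qquad r_{\nu+1}=\rho^{k(\nu+1)-k(\nu)}\,\frac{h_\nu}4,\qquad c_{\nu+1}=\rho^{k(\nu+1)-k(\nu)}z_\nu.$$

Here $z_\nu$ is the sum of $b_jh_j$ over the links $j\le\nu$ of stage $k(\nu)$.

Fix a smooth function $\psi$ with compact support in $(-2,2)$ and $\psi=1$ on $[-1,1]$, and let $\chi(t)=t\psi(t)$. Set

$$\Gamma_\nu(\xi,q)=-\frac{b_\nu}{B}\,r_\nu^2\cdot\begin{cases}\psi\bigl(\frac{\xi-c_\nu}{r_\nu}\bigr)\,\chi\bigl(\frac q{r_\nu}\bigr)&\text{if $\nu$ is the first link of its stage},\\[1mm] \chi\bigl(\frac{q-c_\nu}{r_\nu}\bigr)&\text{otherwise}.\end{cases}$$

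Let $G_k$ be the sum of the links of stage $k$, and define

$$g_k=\zeta_k\Bigl(\sqrt{1+2G_k/\zeta_k}-1\Bigr).$$

At $\zeta=\zeta_k$, the stage cost is then

$$\tfrac12\zeta_k^2+\tfrac12q^2+\zeta_kG_k(\xi,q). \tag{5.2}$$

*Membership in the class.* Since $c_\nu\ge4r_\nu$, every link vanishes near the origin.

Each link is affine in $q$ on an interval of radius $r_\nu$, whose midpoint is within $Bh_\nu$ of $z_\nu$. If link $\nu+1$ belongs to the same stage, its $q$-support lies inside this interval, because

$$Bh_\nu+2r_{\nu+1}\le2\zeta_{k(\nu)}r_\nu<r_\nu.$$

At any point, therefore, only the first link of a stage and at most one other link have nonzero second derivatives.

The widths on stage $k$ are at most $\zeta_k/4$ and decrease by a factor of at least $4$ from link to link. It follows that $G_k=O(\zeta_k^2)$, $\nabla G_k=O(\zeta_k)$, and $\nabla^2G_k=O(1)$, with absolute constants. For small $\varepsilon$, the function $g_k$ is thus smooth, has a bounded gradient, and satisfies

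$$|\nabla^2g_k|=O\bigl(|\nabla^2G_k|+|\nabla G_k|^2/\zeta_k\bigr)=O(1).$$

This proves (A1).

*The optimal feedback.* Let $k$ be active, with first link $\nu$ and last link $\nu'$. We claim that

$$\mu_k(\zeta_k,\xi)=z_{\nu'}\qquad\text{if }|\xi-c_\nu|\le r_\nu. \tag{5.3}$$

The point $q=z_{\nu'}$ lies in the affine part of every link of the stage. There the $q$-derivative of (5.2) is $z_{\nu'}-\sum_{j=\nu}^{\nu'}b_jh_j=0$. The $\xi$-derivative is zero because $\psi'=0$ on $[-1,1]$.

By (5.1), this control leads to $\xi=c_{\nu'+1}$ at the next active stage, where the argument repeats. With zero controls on all other stages we obtain a stationary trajectory whose $\xi$-multipliers vanish. Its block $j$, including the $\zeta$-multiplier, is $O(\zeta_j)$. The uniqueness in Lemma 2.2 gives (5.3).

Let $\nu_i=n_1+\dots+n_i$. The recursion for the widths yields

$$\frac{h_{\nu_i}}4=\frac{\zeta_{k_i}}4\prod_{j\le i}\Bigl(\frac{\zeta_{k_j}}{4B}\Bigr)^{n_j}\ge\tau_i.$$

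The hypothesis of (5.3) holds at $k_1$. If it holds at $k_i$ and $E_{k_i}\le\tau_i$, then by (5.1) it holds at $k_{i+1}$. Consequently,

$$E_{k_i}\le\tau_i\ \text{ for all }i\qquad\Longrightarrow\qquad|u_{k_m}-z_n|\le h_n/4. \tag{5.4}$$

*One digit per round.* Draw the digits independently and uniformly, and condition on the random choices of the scheme. Consider an auxiliary run in which round $t$ is answered using only the links $1,\dots,t$. The points named in round $t$ of this run depend only on $b_1,\dots,b_{t-1}$.

Let $\nu>t$, and fix all digits except $b_{\nu-1}$. The $B$ possible centers $c_\nu$ are $4r_\nu$ apart, so the corresponding supports of $\Gamma_\nu$ are disjoint. A point of round $t$ therefore lies in the support of $\Gamma_\nu$ with probability at most $1/B$. There are at most $KN$ points and $n$ links. With probability at least $3/4$, no point meets an omitted link, and then the auxiliary run agrees with the true run up to the delivery of $u_{k_m}$.

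In the auxiliary run $u_{k_m}$ does not depend on $b_n$. The conclusion of (5.4) then has probability at most $1/B\le1/4$. In the true run it thus fails with probability at least $1/2$. Averaging shows that this is so for some fixed choice of digits, which proves (a).

*Construction for* (b). Fix a unit vector $v_0$ and take $\xi_0=\zeta_0v_0$. For orthonormal vectors $v_0,\dots,v_n$, let

$$\Gamma_\nu(\xi,q)=-\begin{cases}(v_{\nu-1}^T\xi)(v_\nu^Tq)&\text{if $\nu$ is the first link of its stage},\\ (v_{\nu-1}^Tq)(v_\nu^Tq)&\text{otherwise}.\end{cases}$$

Let $g_k$ be the sum of the links of stage $k$. Its Hessian has norm at most $2$, so (A1) holds.

We choose the vectors while running the scheme. Once the points of round $t$ are named, choose $v_t$ orthogonal to its predecessors and to the $\xi$- and $q$-parts of all points named so far. All later vectors will be orthogonal to these parts too. Both factors of every link $\nu>t$ then vanish at these points, so the values and Jacobians there are already determined.

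After $u_{k_m}$ is delivered, choose the remaining vectors in the same way, with the additional condition

$$v_n^Tu_{k_m}=0. \tag{5.5}$$

The dimension $2KN+n+2$ allows all these choices.

*Propagation in* (b). Let $k=k_i$ have first link $\nu$. Suppose that $|\xi|\le\zeta_k$ and $\sigma:=v_{\nu-1}^T\xi\ge0$. By Lemma 2.2, block $j$ of the solution of $P_k(\zeta_k,\xi)$ is $O(\zeta_j)$. Its residuals $\tilde\zeta_j=\zeta_j+g_j$ therefore lie in $[\zeta_j/2,2\zeta_j]$.

Eliminate the states and put $z_j=v_j^Tq_{k(j)}$ for $j\ge\nu$. Stationarity says that the controls have no other components and that

$$z=Wz+\tilde\zeta_k\,\sigma\,(1,0,\dots,0)^T.$$

Here $W$ is symmetric and tridiagonal, with zero diagonal and $W_{j,j-1}=\tilde\zeta_{k(j)}\rho^{k(j)-k(j-1)}>0$. Since $|W|\le4\zeta_k\le1/2$, the Neumann series converges, and all its terms are nonnegative. Keeping only the direct path from link $\nu$ to link $\nu_i$ gives the first of the bounds

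$$v_{\nu_i}^T\mu_k(\zeta_k,\xi)\ge(\zeta_k/2)^{n_i}\sigma,\qquad |\mu_k(\zeta_k,\xi)|\le4\zeta_k^2\le\zeta_k/2. \tag{5.6}$$

The second follows from $|z|\le2\tilde\zeta_k\sigma$.

Put $\tau_i'=2^{-i}\zeta_{k_i}\prod_{j\le i}(\zeta_{k_j}/2)^{n_j}$, so that $\tau_i\le\tau_i'\le\zeta_{k_i}/2$. Suppose that $E_{k_i}\le\tau_i$ for all $i$. Starting from $\xi_{k_1}=\zeta_{k_1}v_0$, induction with (5.1) and (5.6) gives

$$v_{\nu_i}^Tu_{k_i}\ge2\tau_i'-\tau_i\ge\tau_i',\qquad|u_{k_i}|\le\zeta_{k_i}.$$

For $i=m$ this contradicts (5.5). ∎

*Remark.* Part (a) puts no bound on third derivatives, and part (b) withholds second derivatives. Some restriction of this kind is needed, since with Lipschitz Hessians the exact Newton variant contracts quadratically [4, Theorem 4.1 with $\kappa=0$].

The construction shows that this order two cannot be raised either. In (a), take one active stage $k$ and $n=k+2$. Replace $r_\nu^2$ by $r_\nu^3$ in $\Gamma_\nu$, and set $h_\nu=\zeta_kr_\nu^2/B$. The third derivatives are now bounded, and the argument is unchanged. With $\beta=\zeta_k/(4B)\le r_1$ we have $\beta r_{\nu+1}=(\beta r_\nu)^2$. Hence $E_k>h_n/4\ge\beta^{2^{k+3}}$ with probability at least $1/2$.

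### 5.2. The attainable accuracy profiles.

A *profile* is a continuous function $\alpha:[0,1]\to[0,\infty)$ with $\alpha(0)=0$. Write $\hat\alpha(t)=\max_{s\le t}\alpha(s)$.

Fix $M\ge M_0(\rho)$, $0<\varepsilon\le\varepsilon_0$, and round sizes $K=K_N\ge N+1$ with $\log K_N=o(N)$. We call $\alpha$ *attainable* if, for every $\delta>0$ and all large $N$, some real-time scheme guarantees

$$E_k\le\rho^{N^2(\alpha(k/N)-\delta)},\qquad k=0,\dots,N-1, \tag{5.7}$$

for all problems of horizon $N$ in $\mathcal C(M,\rho)$ and all $|x_0|\le\varepsilon$. A randomized scheme must meet these bounds jointly with probability greater than $1/2$. By Theorem 4.1, the real-time iterations attain $\alpha(t)=t^2/2$.

THEOREM 5.2 (attainable profiles). *Under these assumptions, a profile $\alpha$ is attainable if and only if*

$$T(t):=\int_0^t\frac{d\hat\alpha(s)}{s}\le t\qquad\text{for all }t\in[0,1]. \tag{5.8}$$

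*If (5.8) holds, the deterministic first order scheme of section 3.1 attains $\alpha$ with suitable schedules. Condition (5.8) remains necessary if the class is restricted to $n_x=2$, $n_u=1$. For deterministic first order schemes it also remains necessary if the class is restricted instead to linear dynamics and quadratic residuals, in arbitrary dimension.*

*Proof.* We prove the two directions separately.

*Sufficiency.* Let $N_j=\lfloor NT((j+1)/N)\rfloor$ for $0\le j<N$. Let $\phi_0(k)$ be the least $j$ with $N_j>k$, or $N$ if there is none. By (5.8) we have $N_j\le j+1$, so $\phi_0$ is a schedule.

Exactly $N_j$ indices $k$ satisfy $\phi_0(k)\le j$. Since $T$ is monotone and bounded, summation by parts gives, with $t=(j+1)/N$,

$$\sum_{k:\ \phi_0(k)\le j}\phi_0(k)=jN_j-\sum_{i<j}N_i=N^2\Bigl(tT(t)-\int_0^tT(s)\,ds\Bigr)+O(N).$$

The expression in parentheses equals $\int_0^ts\,dT(s)=\hat\alpha(t)\ge\alpha(j/N)$.

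We may assume $\delta<1$. Set $\phi(k)=k$ for $k\le\delta N/2$ and $\phi(k)=\phi_0(k)$ otherwise. This lowers each of the sums by at most $\delta N^2/2+N$. Theorem 4.2 now gives (5.7) for large $N$.

*Necessity.* Suppose that $T(t)>t$ for some $t$, where $T(t)$ may be infinite. Since $\hat\alpha$ is continuous, we may take $t<1$.

By monotone convergence, some partition $0=t_0<\dots<t_m=t$ satisfies $\sum_i(\hat\alpha(t_i)-\hat\alpha(t_{i-1}))/t_i>t$. Discard the terms that vanish. Then move each remaining $t_i$ to the first point at which $\hat\alpha$ takes the value $\hat\alpha(t_i)$. The sum does not decrease. We obtain points $0<t_1<\dots<t_m\le t$ whose values $\alpha_i=\alpha(t_i)$ increase strictly from $\alpha_0=0$, and a number $\theta\in(0,1)$, such that

$$\theta\sum_{i=1}^m\frac{\alpha_i-\alpha_{i-1}}{t_i}>t_m.$$

Set $k_i=\lfloor Nt_i\rfloor$ and $n_i=\lceil\theta N(\alpha_i-\alpha_{i-1})/t_i\rceil$. For large $N$ these numbers satisfy the hypotheses of Theorem 5.1. Since $n=O(N)$ and $\log K_N=o(N)$,

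$$\tau_i=\rho^{N^2(\theta\alpha_i+o(1))}.$$

For $\delta<(1-\theta)\alpha_1$, the bounds (5.7) would give $E_{k_i}\le\tau_i$ for all $i$. Parts (a) and (b) of Theorem 5.1 exclude this on the two restricted classes. ∎

COROLLARY 5.3 (waterbed effect). *Under the assumptions of Theorem 5.2, every attainable profile satisfies*

$$\alpha(t)-\frac{t^2}2\ \le\ t\int_0^t\Bigl(\frac{s^2}2-\alpha(s)\Bigr)\frac{ds}{s^2},\qquad 0<t\le1. \tag{5.9}$$

*Moreover, the following statements hold.*

(i) *The profile $ct^2$ is attainable if and only if $c\le1/2$.*

(ii) *An attainable profile that exceeds $t^2/2$ at time $t$ is below $s^2/2$ at some earlier time $s$.*

(iii) *For fixed $t$, the supremum of $\alpha(t)$ over all attainable profiles is $t^2$.*

*Proof.* Insert $1/s=1/t+\int_s^tr^{-2}dr$ into (5.8) and exchange the integrals. This gives

$$T(t)=\frac{\hat\alpha(t)}t+\int_0^t\frac{\hat\alpha(s)}{s^2}\,ds.$$

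Since $\alpha\le\hat\alpha$, inequality (5.9) follows, and with it (ii) and $\alpha(t)\le t^2$. For $\alpha(t)=ct^2$ we have $T(t)=2ct$, which proves (i).

For (iii), take $0<t'<t$. Let $\alpha$ vanish up to $t'$, rise linearly to the value $t'^2$ at $t$, and then stay constant. Then $T=0$ on $[0,t']$ and $T\le t'$ everywhere, so $\alpha$ is attainable. ∎

## 6. Example: A tracking problem that attains the rate.

The problems of section 5 depend on the horizon and on the scheme. For the real-time iterations themselves, one fixed example shows that (4.1) is sharp at every time. Take $n_x=2$, $n_u=1$, and

$$f_i=(\rho\zeta,\ \rho\xi+q),\qquad l_i=\bigl(\zeta-\tfrac12(\rho\xi+q)^2,\ q\bigr),\qquad l_N=0. \tag{6.1}$$

By Lemma 2.1, this problem belongs to $\mathcal C(M,\rho)$ for some $M=M(\rho)$.

PROPOSITION 6.1. *For (6.1) with $x_0=(\varepsilon/2,\varepsilon/2)$ and $0<\varepsilon\le\varepsilon_0$, the Gauss–Newton real-time iterations satisfy*

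$$E_k\ge(\rho^2\varepsilon/36)^{k+2}\rho^{k(k+1)/2},\qquad k=0,\dots,N-1.$$

*Proof.* We have $\zeta_i=\varepsilon\rho^i/2$. Use $w_i=\rho\xi_i+q_i$, $k\le i<N$, as the free variables of $P_k(x_k)$. The negative gradient of the objective is

$$r(w)=\rho\xi_k(1,0,\dots,0)^T-Lw+\bigl(\zeta_iw_i-\tfrac12w_i^3\bigr)_i.$$

The matrix $L$ is tridiagonal, with diagonal $(1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. It satisfies $L\succeq(1-\rho)^2I$.

Since the dynamics are linear, the step $\Delta=\hat w-w$ solves

$$(L+\operatorname{diag}(w_i^2))\Delta=r(w).$$

This also holds for the first step, with $w=0$. Expanding the cubic term gives

$$r_i(\hat w)=\Bigl(\zeta_i+w_i^2-\tfrac12(\hat w_i^2+\hat w_iw_i+w_i^2)\Bigr)\Delta_i. \tag{6.2}$$

By (4.2) and (4.3), component $i$ of every iterate and exact solution is $O(\varepsilon\rho^i)$. The factor in (6.2) is therefore at least $\zeta_i/2$.

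Let $S$ be $L$ plus a sufficiently small diagonal matrix. Then $S$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Its diagonal entries are at most $3$. Hence $Sz=r\ge0$ implies

$$z\ge0,\qquad 3z_k\ge r_k,\qquad 3z_{k+1}\ge\rho z_k. \tag{6.3}$$

The negative gradient for the next problem is the tail of $r(\hat w)$. By (6.2), (6.3), and induction, every step $\Delta^k$ is nonnegative, and

$$\Delta_0^0=\rho\zeta_0,\qquad \Delta_{k+1}^{k+1}\ge\frac{\zeta_{k+1}}6\Delta_{k+1}^k\ge\frac{\rho\zeta_{k+1}}{18}\Delta_k^k.$$

The exact solution $w^*$ satisfies $r(w^*)=0$, so $S(w^*-\hat w)=r(\hat w)$ for another matrix $S$ of the same kind. Thus

$$E_k=w_k^*-\hat w_k\ge\zeta_k\Delta_k^k/6.$$

Multiplying these inequalities proves the claim. ∎

If the horizon is not shrunk, the same computation shows that the first component of each step is at least $\varepsilon/12$ times that of the previous step. On this example the off-line Gauss–Newton method therefore converges only linearly, while the real-time iterations converge superlinearly.

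## 7. Conclusions.

For tracking problems satisfying (A1) and (A2), the geometric estimate of [4] for Gauss–Newton real-time iterations improves to $\rho^{k^2/2}$, uniformly in the horizon. In the worst case over this class, no scheme with one round of subexponentially many evaluations per sample can raise the constant $1/2$. Condition (5.8) describes all the remaining freedom. To leading order, a digit first required at time $k$ costs $1/k$ rounds, and the rounds must fit before their deadlines. The real-time iterations meet every deadline with equality.

The results are local. They concern a single initial disturbance, shrinking horizons, and problems without inequality constraints. The characterization is exact only at the leading order $N^2$ of the exponent. It leaves room for better constants, and for faster methods on models of fixed dimension with bounded third derivatives.

## REFERENCES

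[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[2] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[3] J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[4] M. Diehl, H. G. Bock, and J. P. Schlöder, *A real-time iteration scheme for nonlinear optimization in optimal feedback control*, SIAM J. Control Optim., 43 (2005), pp. 1714–1736.

[5] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder, *Nominal stability of the real-time iteration scheme for nonlinear model predictive control*, IEE Proc. Control Theory Appl., 152 (2005), pp. 296–308.

[6] J. Frey, D. Kiessling, K. Baumgärtner, and M. Diehl, *Anderson acceleration for linearly converging SQP-type methods*, arXiv:2604.14803, 2026.

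[7] J. Frey, A. Nurkanović, and M. Diehl, *Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados*, arXiv:2403.07101, 2024.

[8] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, *Closed-loop finite-time analysis of suboptimal online control*, arXiv:2312.05607, 2023.

[9] L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400, 2020.

[10] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

[11] S. Na and M. Anitescu, *Superconvergence of online optimization for model predictive control*, IEEE Trans. Automat. Control, 68 (2023), pp. 1383–1398.

[12] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

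[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] K. Sikorski and H. Woźniakowski, *Complexity of fixed points, I*, J. Complexity, 3 (1987), pp. 388–405.

[15] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[16] A. Zanelli, R. Quirynen, and M. Diehl, *An efficient inexact NMPC scheme with stability and feasibility guarantees*, IFAC-PapersOnLine, 49 (18) (2016), pp. 53–58.

[17] A. Zanelli, Q. Tran-Dinh, and M. Diehl, *A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control*, Automatica, 134 (2021), 109901.
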